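\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[noline,ruled,noend]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\hU}{\widehat{U}}

\title{Langevin Thompson Sampling with Logarithmic Communication:\\
A Short Proof for Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batched Langevin Thompson Sampling (BLTS) replaces exact posterior draws by a few steps of stochastic gradient Langevin dynamics (SGLD), and asks for feedback only logarithmically often. Karbasi, Kuang, Ma and Mitra (2023) stated an $O(\log T)$ regret bound for it, with a proof that passes through posterior concentration and Wasserstein convergence of the sampler. We give a short, self-contained proof that needs neither. A deterministic inequality for one gradient step, followed by convexity, gives an exponential moment of the estimation error, and this moment controls both parts of the regret. The bound is sharper than the original, and two of the four original assumptions are dropped. One correction is unavoidable: the minibatches must grow with the data. We show that the theorem is false with the constant minibatch size originally proposed.
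\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering\small
\def\arraystretch{1.35}
\begin{tabular}{|l|l|p{5.3cm}|c|}
\hline
\textbf{Analysis} & \textbf{Algorithm} & \textbf{Route to concentration} & \textbf{Reward conditions}\\
\hline
\citet{mazumdar} & Sequential SGLD & Posterior concentration by a diffusion, then Wasserstein convergence & Yes\\
\hline
\citet{kkmm} & BLTS & The same, with the main lemmas imported & Yes\\
\hline
\citet{wang} & TS-SA & Influence of each random input, concentration, and a mean-square bound & Yes\\
\hline
This paper & BLTS & One pathwise inequality and convexity & No\\
\hline
\end{tabular}
\caption{Proofs of logarithmic regret for Langevin Thompson sampling. The last column records whether strong log-concavity and Lipschitz conditions \emph{in the reward variable} are assumed.}
\label{tab:comparison}
\end{table}

Thompson sampling (TS) plays the arm that looks best under a random draw from the posterior. In practice the posterior may be available only through a Markov chain, and rewards may arrive only in batches. The main bandit theorem of \citet{kkmm}, their Theorem~3, says that logarithmic regret survives both restrictions at once.

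Their proof compares the chain with the posterior, and then the posterior with the true parameter. Both comparisons rest on the diffusion estimates of \citet{mazumdar}. But BLTS explores by adding its own Gaussian noise to the output of the chain. So all that matters is the distance from this output to the true parameter, and the textbook analysis of gradient descent bounds that distance directly. Table~\ref{tab:comparison} compares the approaches. Our contributions are as follows.

\begin{itemize}
\item We bound an exponential moment of the error of warm-started SGLD (Theorem~\ref{thm:sgld}). The proof uses no diffusion, no Wasserstein distance and no functional inequality.

\item We deduce the regret bound, with the original orders for the step size, the posterior scaling, the number of iterations and the number of batches (Theorem~\ref{thm:regret}). The coefficient of $\log T$ improves from $\sqrt{Q_1}\,d\kappa^2+d^2\kappa^2$ to $d\kappa^2$, where $d$ is the dimension, $\kappa$ the condition number and $Q_1$ the prior mismatch of the best arm. The whole proof is in Appendices~\ref{app:sgld} and~\ref{app:bandit}.

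\item Our minibatches contain a fixed fraction of the data, whereas Theorem~1 of \citet{kkmm} proposes $O(\kappa^2)$ points. We do not prove that version, because it is false: its regret can be of order $\sqrt T$ or more on a fixed Gaussian instance (Theorem~\ref{thm:lower}).
\end{itemize}

The reinforcement learning results of \citet{kkmm} are separate theorems, and we do not treat them.

\section{Problem Setting}\label{sec:setting}

There are $N$ arms and $T$ rounds. Arm $a$ yields i.i.d.\ real rewards with density $p_a(\cdot\,|\theta_a^*)$, independently of the other arms. Here $\{p_a(\cdot\,|\theta):\theta\in\R^d\}$ is a known family of probability densities and $\theta_a^*$ is unknown. The mean reward is $\mu_a=\alpha_a^\top\theta_a^*$ for a known vector $\alpha_a$. As in the original proof, we normalize $\|\alpha_a\|=1$.\footnote{If $0<\|\alpha_a\|\le A$ for all arms, the same proof works with $c=\Delta_a^2/(16A^2V)$ in Appendix~\ref{app:bandit}. The terms in $1/\Delta_a$ are then multiplied by $A^2$.} The learner has a prior $\lambda_a$ for each arm, and sees rewards only when it ends a batch. We assume the following for every arm.

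\begin{itemize}
\item \textbf{Likelihood:} for every $X$, the map $\theta\mapsto-\log p_a(X|\theta)$ is $m$-strongly convex and $L$-smooth.
\item \textbf{Prior:} $-\log\lambda_a$ is convex and $L$-smooth.
\end{itemize}

These are Assumptions~1 and~3 of \citet{kkmm}. Their Assumptions~2 and~4, which concern the reward variable, are not needed. Put $Q_a=\sup_\theta\lambda_a(\theta)/\lambda_a(\theta_a^*)$, which we may suppose finite, and $\kappa=L/m$. Their condition number is at least $L/m$, so this choice only strengthens the bounds.

Let arm $1$ be the best arm, let $\Delta_a=\mu_1-\mu_a>0$ for $a>1$, and let $k_a(T)$ count the pulls of arm $a$. The regret is $R(T)=\sum_{a>1}\Delta_a\,\E k_a(T)$. The theorem to be proved asserts that BLTS uses $O(\kappa^2N\log T)$ SGLD iterations and that, for a constant $C$,
\begin{equation}\label{eq:target}
R(T)\le\sum_{a>1}\Big[\frac{C\sqrt{Q_1}}{m\Delta_a}\big(d+\log Q_1+d\kappa^2\log T+d^2\kappa^2\big)
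+\frac{C}{m\Delta_a}\big(d+\log Q_a+d^2\kappa^2\log T\big)+4\Delta_a\Big].
\end{equation}

\section{Related Work}

\citet{mazumdar} introduced this model and the warm-started Langevin sampler, and \citet{zheng} carried their approach to underdamped dynamics. Doubling batches for TS come from \citet{parallel}; see also \citet{kalkanli}. The analysis closest to ours is that of \citet{wang}. They also bypass the posterior, and combine an exponential moment of the squared estimation error with Gaussian anti-concentration. To do so they change the algorithm to a fully sequential stochastic approximation scheme, TS-SA, which uses each reward once. We keep the batched SGLD sampler, which reuses its data, and obtain the moment bound by convexity.

Several of our ingredients are known. Charging suboptimal pulls to pulls of the best arm through an odds ratio is due to \citet{agrawal}; see also \citet[Chapter~36]{ls}. The change of measure showing that a smooth log-density has a sub-Gaussian score is due to \citet{negrea} in the case of translations; see \citet[Lemma~4]{chewi}. We apply it to a general parameter. Inequalities from convex optimization were used for Langevin algorithms by \citet{dmm}, and \citet{altschuler} proved concentration of Langevin iterates directly in discrete time.

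\citet{brosse} showed that SGLD with step size of order $1/n$ and a bounded minibatch stays at distance $\Omega(1)$ from the posterior given $n$ observations. Theorem~\ref{thm:lower} is a counterpart for regret, proved by the standard two-point method.

\section{SGLD for Langevin Thompson Sampling}\label{sec:sgld}

Fix an arm and drop its subscript. For rewards $X_1,\dots,X_n$ and a nonempty set $D\subseteq[n]=\{1,\dots,n\}$, let
\[
\hU_D(\theta)=-\frac{n}{|D|}\sum_{j\in D}\log p(X_j|\theta)-\log\lambda(\theta).
\]
Algorithm~\ref{alg:sgld} has three fixed parameters: a normalized step size $h$, a number of steps $J$, and a minibatch fraction $\beta$. Throughout, we require and define
\begin{equation}\label{eq:params}
0<h\le\frac1{2\kappa},\qquad J\ge\frac2h,\qquad 0<\beta\le1,\qquad
\Lambda:=80\,d\Big(\frac{\kappa}{\beta^2}+\frac1h\Big).
\end{equation}
The \emph{standard tuning} is $h=\Theta(\kappa^{-2})$, $J=\Theta(\kappa^2)$ and any $\beta=\Omega(\kappa^{-1/2})$. It has the step size $\eta=\Theta(1/(n\kappa L))$ and the number of steps used by \citet{kkmm}, and it gives $\Lambda=\Theta(d\kappa^2)$.

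\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{rewards $X_1,\dots,X_n$ and a starting point $\theta_0$.}
Set $\eta\leftarrow h/(nm)$\;
\For{$i=1,\dots,J$}{
Draw a uniform subset $D\subseteq[n]$ of size $\lceil\beta n\rceil$, and $\xi\sim\mathcal N(0,I_d)$\;
$\theta_i\leftarrow\theta_{i-1}-\eta\nabla\hU_D(\theta_{i-1})+\sqrt{2\eta}\,\xi$\;
}
\KwOut{$\theta_J$.}
\caption{One run of SGLD}\label{alg:sgld}
\end{algorithm}

Consider a sequence of runs, each started at the output of the previous one. The first run has $n=1$. It starts at any point, computed from $X_1$, within $\sqrt{d/m}$ of the posterior mode.\footnote{\citet{kkmm} do not specify the first starting point, and refer to \citet{mazumdar} for this base case.} Later sample sizes may be chosen adaptively, but they are nondecreasing and skip no power of two. In particular, $n$ at most doubles between runs. A run belongs to \emph{stage} $l$ if $2^l\le n<2^{l+1}$.

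\begin{theorem}[SGLD concentration]\label{thm:sgld}
Suppose that each stage has at most $M$ runs. Let $x_l$ be the largest value of $nm\|\theta_J-\theta^*\|^2$ over the runs of stage $l$, with $x_l=0$ if there are none. Then for every $l\ge0$,
\[
\E\,e^{x_l/\Lambda}\le 23\,M\,Q^{8/\Lambda}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:sgld}. It shows that each step replaces the scaled squared error by at most a convex combination of its old value and a noise term. Convex combinations preserve bounds on exponential moments, whatever the dependence between the terms. Reusing the data therefore costs nothing.

A Wasserstein estimate of the order claimed in Theorem~1 of \citet{kkmm} is a by-product. It plays no role in the regret bound, and we prove it in Appendix~\ref{app:extra}.

\begin{corollary}\label{cor:wass}
Make one run at each of $n=1,2,4,\dots$. Let $\rho_n$ be the posterior, and let $\tilde\rho_n$ be the law of the output given the rewards. For $p\ge2$ and an absolute constant $C$,
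\[
\big(\E\,W_p^p(\tilde\rho_n,\rho_n)\big)^{1/p}\le C\sqrt{\frac{\log Q+p\Lambda}{nm}}.
\]
\end{corollary}

\section{Batched Langevin Thompson Sampling for Bandits}

Algorithm~\ref{alg:blts} states BLTS with scaling parameter $\gamma$. We write $V=1/(L\gamma)$. Two points in the original listings need a convention. First, the sampling variance is undefined for an unplayed arm, and we give such an arm the index $+\infty$. Second, the Gaussian perturbation is printed in both listings. The original proofs apply it once, to the last SGLD iterate, and warm-start from the unperturbed iterate. We do the same.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Initialization}: $k_a\leftarrow0$ and $n_a\leftarrow0$ for all arms $a$.\;
\For{$t=1,\dots,T$}{
For each arm with $n_a\ge1$, independently draw $\theta_{a,t}\sim\mathcal N(\hat\theta_a,\frac{V}{n_a}I_d)$ and set $Y_a\leftarrow\alpha_a^\top\theta_{a,t}$\;
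For each arm with $n_a=0$, set $Y_a\leftarrow+\infty$\;
Play an arm $a_t$ with the largest index $Y_a$, and set $k_{a_t}\leftarrow k_{a_t}+1$\;
\If{$k_{a_t}\in\{1,2,4,\dots\}$}{
End the batch and collect its rewards\;
Refresh arm $a_t$ (\emph{lazy} schedule), or every arm played so far (\emph{eager} schedule)\;
}
}
To \emph{refresh} arm $a$, set $n_a\leftarrow k_a$ and let $\hat\theta_a$ be the output of its next run of Algorithm~\ref{alg:sgld}.\;
\caption{BLTS}\label{alg:blts}
\end{algorithm}

\subsection{Dynamic Doubling Batching Scheme}

\begin{theorem}\label{thm:batches}
BLTS asks for feedback at most $K:=\min\{T,\,N\lfloor1+\log_2T\rfloor\}$ times. The lazy schedule uses at most $JK$ SGLD iterations in total, and the eager schedule uses at most $JK$ per arm. Theorem~\ref{thm:sgld} applies to every arm, with $M=1$ for the lazy schedule and $M=K$ for the eager one.
\end{theorem}

We treat both schedules because the original pseudocode is eager, while the total of $O(\kappa^2N\log T)$ iterations in the original theorem is the cost of the lazy schedule. The eager schedule makes $N(N+1)/2$ runs in the first $N$ rounds, so it meets that total only if constants may depend on $N$.

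\subsection{Regret of the BLTS Algorithm}

\begin{theorem}\label{thm:regret}
Assume the likelihood and prior conditions of Section~\ref{sec:setting}. Choose the parameters as in \eqref{eq:params}, and let $V\ge6\Lambda/m$. With $M$ as in Theorem~\ref{thm:batches},
\begin{equation}\label{eq:main}
R(T)\le\sum_{a>1}\Big[\frac{V}{\Delta_a}\Big(40\log T+336\,M^{1/4}\sqrt{Q_1}\Big)
+\frac{384\log Q_a}{m\Delta_a}+2\Delta_a\Big].
\end{equation}
\end{theorem}

\paragraph{Discussion.}
Take the standard tuning and $V=\Theta(d\kappa^2/m)$, that is, $\gamma=\Theta(1/(d\kappa^3))$. For the lazy schedule, \eqref{eq:main} implies \eqref{eq:target} term by term, and $JK=O(\kappa^2N\log T)$. Both conclusions of the original theorem thus hold with absolute constants. Moreover, the prior no longer multiplies $\log T$.

For the eager schedule, $M^{1/4}\le N^{1/4}(1+\log_2T)^{1/4}$. Hence \eqref{eq:target} holds with $C=O(N^{1/4})$, and with an absolute $C$ once $N\le(1+\log_2T)^3$. The leading term is the same as for the lazy schedule. We do not know whether the factor $N^{1/4}$ in the lower-order term can be removed.

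The choice $h=1/(2\kappa)$, $J=\lceil4\kappa\rceil$, $\beta=1$ gives $\Lambda=240\,d\kappa$. It saves a further factor $\kappa$ in both $V$ and the number of iterations.

\subsection{Necessity of Growing Minibatches}

Consider two arms with $\mathcal N(\theta,1)$ rewards and $\mathcal N(0,1)$ priors. Let $(\theta_1^*,\theta_2^*)$ be either $(\Delta,0)$ or $(0,\Delta)$, where $0<\Delta\le1$. Both instances satisfy all four assumptions of \citet{kkmm}, with $d$ and every structural constant equal to $1$, and with $Q_a\le\sqrt e$.

\begin{theorem}\label{thm:lower}
Suppose that a learner reads the values of at most $H$ distinct rewards in $T$ rounds. Suppose that all its decisions, including which rewards to read, depend only on its own randomness and the values already read. Then on one of the two instances,
\[
R(T)\ge\frac{T\Delta}{8}\,e^{-H\Delta^2/2}.
\]
\end{theorem}

\paragraph{Discussion.}
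If $J$ and $|D|$ are bounded, BLTS reads at most $C_1\log T$ rewards for $T\ge2$, with some constant $C_1\ge1$. Take $\Delta=C_1^{-1/2}$. Then one fixed instance has $R(T)\ge\Delta\sqrt T/8$ for infinitely many $T$, which contradicts \eqref{eq:target} for every $C$. This holds for every step size, every $\gamma$ and both schedules, whether the perturbation is applied once or twice. More generally, taking $\Delta=H^{-1/2}$ shows that \eqref{eq:target} forces $H=\Omega(T/\log T)$. With $O(\log T)$ iterations, minibatches of linear size are therefore necessary up to logarithmic factors.

The faulty step in the original argument is the first lemma of its Appendix~C, quoted there from \citet{mazumdar}. It bounds $\E\|\nabla\hU_D-\nabla\hU_{[n]}\|^2$ by $O(n/|D|)$. In the Gaussian model this difference is $n$ times the difference between the full sample mean and the minibatch mean. Its second moment is $n^2/|D|-n$.

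\section{Conclusion}

The regret of BLTS depends on the sampler only through an exponential moment of its distance to the true parameter. That moment follows from the basic inequality for gradient descent and the fact that likelihoods integrate to one. Logarithmically many batches and SGLD iterations suffice for logarithmic regret, provided that the minibatches grow with the data.

\appendix
\bigskip
\noindent\textbf{\Large Appendices}

\section{Concentration of SGLD with Batched Data}\label{app:sgld}

Write $s_j=\nabla_\theta\log p(X_j|\theta^*)$ for the scores, and let $\xi\sim\mathcal N(0,I_d)$. The first lemma controls the noise, and the second controls one step of the chain.

\begin{lemma}[Scores]\label{lem:score}
Let $n_0\ge1$.
\begin{enumerate}
\item[(a)] For a fixed set $D$ of at most $n_0$ indices,
$\E\exp\big(\|\sum_{j\in D}s_j\|^2/(4dLn_0)\big)\le\E\,e^{\|\xi\|^2/(4d)}\le\sqrt2$.
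\item[(b)] For a fixed permutation $\pi$ of $[n_0]$, let
$g=\max_{n,q\le n_0}\|\sum_{j\le n,\,\pi(j)\le q}s_j\|^2/(Ln_0)$. Then $\E\,e^{g/(4d)}\le23$.
\end{enumerate}
\end{lemma}

Part (b) serves only to allow adaptive sample sizes. For the lazy schedule, part (a) would suffice.

\begin{proof}
(a) By smoothness, and because densities integrate to one, every $u\in\R^d$ satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{\langle u,s_j\rangle}\le e^{L\|u\|^2/2}\;\E\,\frac{p(X_j|\theta^*+u)}{p(X_j|\theta^*)}\le e^{L\|u\|^2/2}.
\end{equation}
Let $v=\sum_{j\in D}s_j/\sqrt{Ln_0}$ and take $\xi$ independent of $v$. Integrating in the two possible orders gives
\[
\E\,e^{\|v\|^2/(4d)}=\E\,e^{\langle\xi,v\rangle/\sqrt{2d}}\le\E\,e^{\|\xi\|^2/(4d)}=\big(1-\tfrac1{2d}\big)^{-d/2}\le\sqrt2 .
\]

(b) By Jensen's inequality and \eqref{eq:mgf}, $\langle u,\E s_j\rangle\le L\|u\|^2/2$ for all $u$, so $\E s_j=0$. Put
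$\phi_{n,q}=\exp\big(\|\sum_{j\le n,\,\pi(j)\le q}s_j\|^2/(8dLn_0)\big)$.
By convexity, $\max_q\phi_{n,q}$ is a submartingale in $n$, and $\phi_{n_0,q}$ is a submartingale in $q$. Doob's inequality states that $\E\max_{j\le n_0}Z_j^2\le4\,\E Z_{n_0}^2$ for a nonnegative submartingale $(Z_j)$. Applying it twice and then (a),
\[
\E\,e^{g/(4d)}=\E\max_{n,q}\phi_{n,q}^2\le4\,\E\max_q\phi_{n_0,q}^2\le16\,\E\,\phi_{n_0,n_0}^2\le16\sqrt2<23.\qedhere
\]
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Fix the rewards, $n$ and $D$. Put $x(\theta)=nm\|\theta-\theta^*\|^2$ and $S=\frac n{|D|}\sum_{j\in D}s_j$. For every $y\in\R^d$,
\begin{equation}\label{eq:gap}
\hU_D(\theta^*)-\hU_D(y)\le\log Q+\frac{\|S\|^2}{nm}-\frac{x(y)}4 .
\end{equation}
For all $\theta,\xi\in\R^d$, the point $\theta^+=\theta-\eta\nabla\hU_D(\theta)+\sqrt{2\eta}\,\xi$ satisfies
\begin{equation}\label{eq:step}
x(\theta^+)\le(1-h)\,x(\theta)+h\Big(2\log Q+\frac{2\|S\|^2}{nm}+\frac{5\|\xi\|^2}{h}\Big).
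\end{equation}
\end{lemma}

\begin{proof}
By strong concavity of the log-likelihood and the definition of $Q$, the left side of \eqref{eq:gap} is at most $\log Q+\langle S,y-\theta^*\rangle-x(y)/2$. Since $\langle S,y-\theta^*\rangle\le\|S\|^2/(nm)+x(y)/4$, we get \eqref{eq:gap}.

Now let $y=\theta-\eta\nabla\hU_D(\theta)$. The function $\hU_D$ is $nm$-strongly convex and $(n+1)L$-smooth, and $\eta(n+1)L\le2h\kappa\le1$. Therefore
\[
\langle\nabla\hU_D(\theta),\theta-\theta^*\rangle\ge\hU_D(\theta)-\hU_D(\theta^*)+\frac{x(\theta)}2,
\qquad
\eta\|\nabla\hU_D(\theta)\|^2\le2\big(\hU_D(\theta)-\hU_D(y)\big).
\]
Expanding the square in $x(y)$ gives $x(y)\le(1-h)x(\theta)+2h\big(\hU_D(\theta^*)-\hU_D(y)\big)$. By \eqref{eq:gap},
\[
\Big(1+\frac h2\Big)x(y)\le(1-h)\,x(\theta)+2h\Big(\log Q+\frac{\|S\|^2}{nm}\Big).
\]
Finally, Young's inequality gives $x(\theta^+)\le(1+\frac h2)x(y)+(1+\frac2h)\,2h\|\xi\|^2$, and $2h+4\le5$.
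\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgld}]
\emph{The noise.} Draw the randomness in advance. To step $i\le J$ of run $r\le M$ of stage $l$, attach an independent Gaussian vector $\xi$ and an independent uniform permutation $\pi$ of $[2^{l+1}]$. If the run takes place with sample size $n$, let $D$ consist of the $\lceil\beta n\rceil$ indices $j\le n$ with the smallest values $\pi(j)$. This realizes Algorithm~\ref{alg:sgld}.

Let $g$ be the variable of Lemma~\ref{lem:score}(b) for this $\pi$ and $n_0=2^{l+1}$. Whatever $n$ is chosen in stage $l$, we have $\|S\|^2/(nm)\le2\kappa g/\beta^2$. So the bracket in \eqref{eq:step} is at most $2\log Q+w_{l,r,i}$, where
\[
w_{l,r,i}=\frac{4\kappa}{\beta^2}\,g+\frac5h\,\|\xi\|^2 .
\]
By the definition of $\Lambda$, the variable $4w_{l,r,i}/\Lambda$ is at most a convex combination of $g/(4d)$ and $\|\xi\|^2/(4d)$. Hence $\E\,e^{4w_{l,r,i}/\Lambda}\le23$ by Lemma~\ref{lem:score}. Put
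\[
w_l=\max_{r\le M}\sum_{i=1}^Jh(1-h)^{J-i}\,w_{l,r,i}.
\]
The weights sum to at most one. Using convexity again, and bounding the maximum of the exponentials by their sum, we get $\E\,e^{4w_l/\Lambda}\le23M$.

\emph{The recursion.} Let $x_{-1}=m\|\theta_0-\theta^*\|^2$, where $\theta_0$ is the first starting point. Between runs, the change of $n$ at most doubles $x$. Within a run, \eqref{eq:step} multiplies the initial value by $(1-h)^J\le e^{-2}<1/4$. So a run of stage $l$ turns the previous final value $x$ into at most $x/2+2\log Q+w_l$. Summing the geometric series over the runs of the stage gives $x_l\le x_{l-1}/2+4\log Q+2w_l$, that is,
\[
x_l-8\log Q\le\tfrac12\,(x_{l-1}-8\log Q)+\tfrac12\,(4w_l).
\]
This also holds for an empty stage. By convexity, the bound $\E\,e^{(x_l-8\log Q)/\Lambda}\le23M$ passes from $l-1$ to $l$.

\emph{The base case $l=-1$.} Apply \eqref{eq:gap} with $n=1$ at the posterior mode $y$, where its left side is nonnegative. This gives
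\[
x_{-1}\le2x(y)+2d\le8\log Q+8\|s_1\|^2/m+2d .
\]
Since $\Lambda\ge80d\kappa$, Lemma~\ref{lem:score}(a) yields $\E\,e^{(x_{-1}-8\log Q)/\Lambda}\le\sqrt2\,e^{1/40}<23$.
\end{proof}

\section{Proofs for Langevin Thompson Sampling in Bandits}\label{app:bandit}

\subsection{Communication Cost}

\begin{proof}[Proof of Theorem~\ref{thm:batches}]
At most one batch ends per round, and each arm's count passes through at most $\lfloor1+\log_2T\rfloor$ powers of two. Under both schedules an arm is refreshed whenever its count reaches a power of two. Under the lazy schedule it is refreshed only then, and under the eager schedule at most once per batch.
\end{proof}

\subsection{Regret}

\begin{lemma}[Shifted Gaussian]\label{lem:gauss}
Let $Z\sim\mathcal N(0,1)$, $u\in\R$ and $\delta\ge0$. Then
\[
\max\{\Prob(Z+u\le-\delta),\ \Prob(Z+u\ge\delta)\}\le e^{u^2/2-\delta^2/4},
\qquad
\Prob(Z+u>-\delta)\ge\tfrac14e^{-u^2}.
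\]
\end{lemma}

\begin{proof}
For any Borel set $A$, the Cauchy--Schwarz inequality gives
\[
\Prob(Z+u\in A)=\E\big[\Ind(Z\in A)\,e^{uZ-u^2/2}\big]\le e^{u^2/2}\,\Prob(Z\in A)^{1/2}.
\]
The first claim follows from $\Prob(Z\ge\delta)\le e^{-\delta^2/2}$ and symmetry. For the second, use the shift $-u$ and $A=(-\delta-u,\infty)$, for which the left side is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Fix $a>1$, and put $\tau=(\mu_1+\mu_a)/2$ and $c=\Delta_a^2/(16V)$. For $b\in\{1,a\}$, let $x_{b,l}$ be the variable of Theorem~\ref{thm:sgld} for arm $b$, and define
\[
F_{b,l}=\exp\Big(\frac{3x_{b,l}}{2mV}-c\,2^l\Big),\qquad B_b=(23M)^{1/4}\,Q_b^{12/(mV)} .
\]
Since $3\Lambda/(2mV)\le1/4$, Theorem~\ref{thm:sgld} and Jensen's inequality give $\E F_{b,l}\le B_b\,e^{-c2^l}$.

Say that arm $b$ is in stage $l$ in a round if $2^l\le k_b<2^{l+1}$ at the start of that round. It is pulled at most $2^l$ times in such rounds, and its current estimate comes from a run of stage $l$. Let $\Prob_t$ denote probability given everything before round $t$. Under $\Prob_t$ the indices are independent, and an arm $b$ in stage $l$ has
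\[
Y_b=\mu_b+\sqrt{V/n_b}\,(Z+u),\qquad u=\sqrt{n_b/V}\,\alpha_b^\top(\hat\theta_b-\theta_b^*),\qquad u^2\le\frac{x_{b,l}}{mV}.
\]
Apply Lemma~\ref{lem:gauss} with $\delta=\frac{\Delta_a}2\sqrt{n_b/V}$, so that $\delta^2/4\ge c\,2^l$. Whenever the arm concerned is in stage $l$, we obtain the pathwise bounds
\begin{equation}\label{eq:two}
o_t:=\frac{\Prob_t(Y_1\le\tau)}{\Prob_t(Y_1>\tau)}\le4F_{1,l},
\qquad\qquad
\Prob_t(Y_a>\tau)\le F_{a,l}.
\end{equation}
While arm $1$ is unplayed, $o_t=0$.

\emph{Pulls of $a$ with $Y_a\le\tau$.} In such a round every index is at most $\tau$. If instead $Y_1>\tau$ and all other indices are at most $\tau$, then arm $1$ is played. By independence,
\[
\Prob_t(a_t=a,\,Y_a\le\tau)\le\Prob_t\big(\max_{b>1}Y_b\le\tau\big)\,\Prob_t(Y_1\le\tau)\le o_t\,\Prob_t(a_t=1).
\]
The odds $o_t$ are determined before round $t$. By the tower rule and then \eqref{eq:two}, the expected number of these pulls is at most
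\[
\E\sum_{t=1}^To_t\,\Ind(a_t=1)\le4\sum_{l\ge0}2^l\,\E F_{1,l}\le4B_1\sum_{l\ge0}2^le^{-c2^l}\le\frac{8B_1}c .
\]
The last step uses $2^le^{-c2^l}\le2\int_{2^{l-1}}^{2^l}e^{-cz}\,dz$.

\emph{Pulls of $a$ with $Y_a>\tau$.} Let $n_*=\log(TB_a)/c$. The first pull and the stages with $2^l\le n_*$ account for at most $1+2n_*$ pulls. By \eqref{eq:two}, each later stage contributes at most $T\,\E F_{a,l}\le e^{-c(2^l-n_*)}$ in expectation. These terms sum to at most $\sum_{j\ge0}e^{-cj}\le1+1/c$.

Adding the two cases,
\[
\E k_a(T)\le2+\frac{16V}{\Delta_a^2}\big(1+2\log(TB_a)+8B_1\big).
\]
Since $M\le T$, $12/(mV)\le1/2$ and $1+\frac12\log23+8\cdot23^{1/4}<21$, the last bracket is at most
\[
\frac52\log T+\frac{24\log Q_a}{mV}+21\,M^{1/4}\sqrt{Q_1}.
\]
Multiplying by $\Delta_a$ and summing over $a>1$ gives \eqref{eq:main}.
\end{proof}

\section{Proofs of the Complementary Results}\label{app:extra}

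Nothing in this appendix is used for Theorem~\ref{thm:regret}.

\begin{proof}[Proof of Corollary~\ref{cor:wass}]
If $x\ge0$ and $\E\,e^{(x-8\log Q)/\Lambda}\le23$, then $(\E x^{p/2})^{2/p}\le8\log Q+O(p\Lambda)$. This applies to $x(\theta_J)$ by Theorem~\ref{thm:sgld}. It also applies to $x(y)$ at the posterior mode $y$, by \eqref{eq:gap} with $D=[n]$ and Lemma~\ref{lem:score}(a). Given the rewards, draw $\vartheta\sim\rho_n\propto e^{-\hU_{[n]}}$ independently of $\theta_J$, and put $v=\vartheta-y$. Strong convexity and integration by parts give
\[
nm\,\E\|v\|^p\le\E\big[\|v\|^{p-2}\langle v,\nabla\hU_{[n]}(\vartheta)\rangle\big]=(d+p-2)\,\E\|v\|^{p-2}.
\]
By H\"older's inequality, $nm\,(\E\|v\|^p)^{2/p}\le d+p-2\le p\Lambda$. Now apply Minkowski's inequality to $\theta_J-\vartheta=(\theta_J-\theta^*)+(\theta^*-y)-v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The learner's randomness and the sequence of values it reads determine all its actions. Let $P$ and $P'$ be the laws of this transcript under $(\Delta,0)$ and $(0,\Delta)$. Given the transcript so far, a newly read reward is Gaussian with variance one, and its means under the two instances differ by $\Delta$. By the chain rule, $\mathrm{KL}(P,P')\le H\Delta^2/2$.

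The Bretagnolle--Huber inequality \citep[Theorem~14.2]{ls} states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $E$. Take $E=\{k_1(T)\le T/2\}$. The two regrets then sum to at least
\[
\frac{T\Delta}2\big(P(E)+P'(E^c)\big)\ge\frac{T\Delta}4\,e^{-H\Delta^2/2}.\qedhere
\]
\end{proof}

\end{document}
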